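# SHARP DEGREE THRESHOLDS AND LIMIT LAWS FOR THE CENTERED POLYNOMIAL ALGORITHM FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $\hat f_n(x)$ be the derivative at $x$ of the polynomial which interpolates the sample distribution function at every $k$th order statistic, using $N$ knots on each side of $x$. Let $N\to\infty$ and $Nk/n\to0$. Suppose that the density $f$ has an absolutely continuous derivative near $x$, with $f(x)>0$ and $f'(x)\ne0$. We prove that $k$ can be chosen to make $\hat f_n(x)$ consistent if and only if $N=o(n^{1/2}\log n)$.

Two instabilities produce this barrier. The first is governed by $\mathcal M_0=\max_s(B(s)-s^2)$, where $B$ is two-sided Brownian motion. If $k\to\infty$, $k=O(n^\kappa)$ with $\kappa<\frac14$, and $N\sim\lambda k^2\log^3k$, the probability that the error exceeds a fixed $\varepsilon$ tends to $P(\mathcal M_0>(\pi^4\lambda)^{-1/3})$. The second, for $k\asymp n^\kappa$ with $\kappa\ge\frac14$, is deterministic. We locate it with its exact constant, provided that $k$ does not oversmooth and $x$ is not asymptotically midway between two knots. Below the thresholds the estimate is asymptotically normal with variance $f^2(x)(\log4)/k$. For $k=1$ and $N=o(n^{3/4})$, $N^{-1/3}\log|\hat f_n(x)|$ converges in law to $\pi^{4/3}\mathcal M_0$.

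## 1. Introduction

Let $t_1<\dots<t_n$ be the order statistics of a sample from a density $f$ with distribution function $F$. Call $t_k,t_{2k},\dots$ the knots, and let
$$x_{-N+1}<\dots<x_0\le x<x_1<\dots<x_N$$
be the $N$ nearest knots on each side of a fixed point $x$. Take the polynomial of degree at most $m=2N-1$ whose value at each of these knots $t_{ik}$ is $ik/(n+1)$, and let $\hat f_n(x)$ be its derivative at $x$. If there are too few knots, put $\hat f_n(x)=0$. Let $W_p^{(r)}$ be the Sobolev space of functions with $r$th derivative in $\mathscr L_p$, and let
$$\phi(r,p)=(2r-2/p)/(2r+1-2/p).$$

This is the polynomial algorithm of Wahba [13], [14], with the knots centered at $x$. The two versions agree for $m=1$ and $m=3$. For larger $m$ she keeps only two knots to the left of $x$. That arrangement has Lagrange coefficients exponentially large in $m$ even for equally spaced knots, which is our reason for centering.

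For fixed $m$, $f(x)>0$, and a tail condition, Wahba obtained mean square error $O(n^{-\phi(m,p)})$ for $f\in W_p^{(m)}$ by taking $k\asymp n^{\phi(m,p)}$. Thus the degree must keep up with the smoothness, and when the smoothness is unknown it is tempting to take the degree very large. Her variance bound exceeds a multiple of $m^{2m}/k$, so it says nothing beyond $m\asymp\log k/\log\log k$. She suspected that the constant could be improved, and she doubted that a distribution theory exists.

We ask how high the degree can actually be taken, and what happens when it is too high. The following conditions will be used.

**(I)** $f$ is continuously differentiable near $x$, $f(x)>0$, and either $f'(x)\ne0$ or $f$ is constant near $x$. Also $N\to\infty$ and $Nk/n\to0$.

**(II)** $f\in W_p^{(r)}$ near $x$ for some integer $r\ge2$ and some $1\le p\le2$, and $k=O(n^{\phi(r,p)})$.

**(III)** Either $k=O(n^{1/2})$, or the fractional part of $nF(x)/k$ stays away from $\frac12$.

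Put
$$h=\frac{k}{(n+1)f(x)},\qquad \gamma=\frac{hf'(x)}{f(x)},\qquad Z_n=k^{1/2}\Big(\frac{\hat f_n(x)}{f(x)}-1\Big).$$
For a normalizing sequence $L$, and a standard two-sided Brownian motion $B$, put
$$a_n=\gamma\Big(\frac{N^3}{L}\Big)^{1/2},\qquad b_n=\pi\Big(\frac{N}{k^2L^3}\Big)^{1/4},\qquad \mathcal M(a,b)=\max_s\{as+bB(s)-s^2\}.\tag{1.1}$$
The number $a_n$ measures Runge's phenomenon [10], caused here by the slope of $f$. The number $b_n$ measures the randomness of the knots.

The central result, proved in Sections 3 and 4, is as follows. If (I)–(III) hold, $L=\log N$, and $(a_n,b_n)$ has a finite limit $(a,b)$, then
$$\frac{\log(1+|Z_n|)}{\log N}\Rightarrow\big(\mathcal M(a,b)-\tfrac14\big)^+ .$$
Unless $(|a|,b)=(1,0)$, the law of $Z_n$ splits into a $N(0,\log4)$ part of mass $P(\mathcal M(a,b)<\frac14)$ and a part which escapes to infinity. Section 5 treats larger degrees, for every $k\ge1$, under (I) alone. It also gives a limit law for the Lebesgue function of the knots at $x$. Section 6 deduces the thresholds.

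Some ingredients are known. For equally spaced knots, centered formulas of increasing order tend to sinc interpolation; see Fornberg [6]. Lii and Rosenblatt [9] proved asymptotic normality for cubic spline estimates with fixed, equally spaced knots. The closest work on random nodes that we know is that of Tucci and Whiting [11], [12]. They showed that the logarithm of the maximum modulus of a polynomial with $N$ independent uniform roots on the circle is of order $N^{1/2}$, with a limit built from the Brownian bridge. At the center of an interval such Gaussian fluctuations compete with a parabola, and this yields cube roots as in Chernoff [3]. The law of $\mathcal M_0=\mathcal M(0,1)$ is known in terms of Airy functions [7], [8].

Large interpolation weights do not by themselves imply a large error. They alternate in sign, and they depend on the same random knots that generate the noise. Most of the work below consists of determining how much cancellation occurs.

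## 2. A limit theorem for the interpolation weights

Condition (I) is in force throughout. The letters $c,C$ denote positive constants not depending on $n$.

Let $g(y)=f(x+hy)/f(x)$ and
$$y_\nu=\frac{x_\nu-x}{h},\qquad u_\nu=\int_0^{y_\nu}g=\frac{n+1}{k}\big(F(x_\nu)-F(x)\big).$$
Write $y_\nu=\psi(u_\nu)$. Since $Nh\to0$, we have, uniformly on $[-3N,3N]$,
$$\psi'=1+O(|\gamma|N)=1+o(1),\qquad\psi''=-\gamma(1+o(1)).\tag{2.1}$$
Let $\omega(y)=\prod_\nu(y-y_\nu)$, let $l_\nu(y)=\omega(y)/[\omega'(y_\nu)(y-y_\nu)]$, and let $\Pi=\sum_\nu\nu\, l_\nu$. Then $\Pi(y_\nu)=\nu$ and
$$\hat f_n(x)=f(x)\,\Pi'(0).$$

The knots are determined by the spacings $d_j=u_{j+1}-u_j$, $|j|<N$, together with $\theta=-u_0/d_0$. Let $J$ be the number of observations not exceeding $x$, and let $J'=J-k\lfloor J/k\rfloor+1$.

**LEMMA 2.1.** *Up to an error $o(1)$ in total variation, the following holds. The $d_j$ are independent of each other and of $(J,\theta)$. The variable $kd_j$ is Gamma$(k)$ for $j\ne0$ and Gamma$(k+1)$ for $j=0$. Given $J$, $\theta$ is Beta$(J',k+1-J')$.*

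PROOF. Given $J$, the $F(t_i)$ form independent uniform samples on $[0,F(x)]$ and $[F(x),1]$. The knots involve only the $Nk$ spacings nearest to $F(x)$ on each side.

By [5], $Nk$ of the $J+1$ spacings of a uniform sample on $[0,1]$, multiplied by $J+1$, are within $O(Nk/J)$ in total variation of independent standard exponentials. Our scaling differs from this by the factor $(n+1)F(x)/(J+1)=1+O_P(n^{-1/2})$. By Pinsker's inequality, that factor costs $O_P((Nk/n)^{1/2})$. The right side is treated in the same way.

Finally, $x_0$ is the $J'$th observation to the left of $x$, and $x_1$ is the $(k+1-J')$th to the right. ∎

From now on we work in the model of Lemma 2.1. Define $e_{\mu\nu}$ by $u_\mu-u_\nu=(\mu-\nu)(1+e_{\mu\nu})$. Bernstein's inequality and the bound $P(d_j\le\varepsilon)\le(e\varepsilon)^k$ show that, with probability tending to one,
$$\min_jd_j\ge N^{-2},\qquad|e_{\mu\nu}|\le \frac{C\log N}{(k|\mu-\nu|)^{1/2}}\quad\text{for all }\mu\ne\nu.\tag{2.2}$$
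On this event all $|u_\nu|\le2N$, so that (2.1) applies.

The relative sizes of the weights $1/\omega'(y_\nu)$ are described by
$$V_\nu=\log|\omega'(y_0)/\omega'(y_\nu)|,\qquad H=\max_\nu V_\nu=V_{\nu^*}\ge0.$$
Extend $V$ to real indices by linear interpolation.

**THEOREM 2.1.** *Suppose (I) holds, $\log N\le L=o(N)$, and $(a_n,b_n)$ has a finite limit $(a,b)$. Put $\sigma=(NL)^{1/2}$.*

(a) *$V_{\sigma s}/L\Rightarrow as+bB(s)-s^2$ in $C[-K,K]$, for every $K$.*

(b) *$\nu^*=O_P(\sigma)$ and $H/L\Rightarrow\mathcal M(a,b)$. Moreover, $H/L$ is asymptotically independent of $(\theta,(d_j)_{|j|\le j_0})$ for every fixed $j_0$.*

(c) *With probability tending to one, $|V_{\nu+1}-V_\nu|\le C(1+k^{-1/2}\log^4N)$ for all $|\nu|\le N/2$.*

(d) *If $L=\log N$, then $\max\{|V_\nu|:|\nu|\le2N^{1/2}\log^{-2}N\}\to0$ in probability.*

The proof is deferred to the Appendix.

Note that $\mathcal M(a,0)=a^2/4$ and $\mathcal M(0,b)=b^{4/3}\mathcal M_0$. If $b>0$, then $\mathcal M(a,b)$ is almost surely positive and has unbounded support. It also has no atoms, because the maximum over $s\ge\varepsilon$ is $bB(\varepsilon)$ plus an independent variable, and likewise for $s\le-\varepsilon$.

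## 3. Convergence properties below the threshold

In this section and the next, assume (II), take $L=\log N$, and let $(a_n,b_n)$ have a finite limit $(a,b)$. Then
$$k\ge cN^{1/2}\log^{-3/2}N,\qquad|\gamma|N\le CN^{-1/2}\log^{1/2}N.\tag{3.1}$$

Call a configuration of knots *regular* if $|d_j-1|\le\log^{-2}N$ for all $j$. By (2.2), this has probability tending to one. The deterministic estimates below are uniform over regular configurations.

For such a configuration, $y_\mu-y_0=\mu(1+O(\log^{-2}N))$. Hence, uniformly for $z$ in compact subsets of the plane,
$$\frac{\omega(y_0+z)}{\omega'(y_0)}=z\prod_{\mu\ne0}\Big(1-\frac z{y_\mu-y_0}\Big)\to\frac{\sin\pi z}{\pi}.\tag{3.2}$$
Since $y_0=-\theta+o(1)$, it follows that
$$|\omega(0)|\le C|\omega'(y_0)|,\qquad\omega'(0)=\omega'(y_0)(\cos\pi\theta+o(1)).\tag{3.3}$$

Put $T_j(y)=\sum_{\nu>j}l_\nu'(y)$, $T_j=T_j(0)$, and $\xi_j=k^{1/2}(1-d_j)$. For every polynomial $Q$ of degree at most $2N-2$, summation by parts gives
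$$Q(y)=\sum_jT_j(y)\int_{y_j}^{y_{j+1}}Q.$$
Taking $Q=\Pi'$, we obtain
$$\Pi'(y)-g(y)=k^{-1/2}\sum_jT_j(y)\xi_j+\beta(y),\qquad\beta(y)=\sum_jT_j(y)\int_{y_j}^{y_{j+1}}g-g(y).\tag{3.4}$$
These are the variance and bias terms.

**LEMMA 3.1.** *Let $\tau_j=(1+|j|)^{-1}e^{(V_j+V_{j+1})/2}$. On regular configurations,*
$$|T_j|\le C\tau_j,\qquad|T_j(y_\nu)|\le\frac{Ce^{H-V_\nu}}{1+|j-\nu|}.\tag{3.5}$$
*For $j\ne0$, every partial derivative of order $q=1$ or $2$ of $T_j$ or $\tau_j$, with respect to the $d_i$ with $i\ne0$, is bounded by $C\tau_j\log^qN$.*

PROOF. Let $y_j<w<y_{j+1}$ and $w\ne y$. The residue theorem gives
$$\sum_{\nu>j}l_\nu(y)-1_{\{y>w\}}=\frac1{2\pi i}\int_{w-i\infty}^{w+i\infty}\frac{\omega(y)\,dz}{(z-y)\omega(z)}.$$
Differentiating,
$$T_j(y)=\frac1{2\pi i}\int_{w-i\infty}^{w+i\infty}\Big(\frac{\omega'(y)}{z-y}+\frac{\omega(y)}{(z-y)^2}\Big)\frac{dz}{\omega(z)}.\tag{3.6}$$
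Every factor of $|\omega(w+is)|$ increases with $|s|$. The two nearest factors give $|\omega(w+is)|\ge|\omega(w)|(1+s^2/2)$.

Take $w$ to be the midpoint of $[y_j,y_{j+1}]$. Since $\sum_{\mu\ne j,j+1}\log|y-y_\mu|$ is concave on this interval,
$$|\omega(w)|\ge c\,|\omega'(y_j)\omega'(y_{j+1})|^{1/2}.$$
Together with (3.3), this proves (3.5) except for $T_0$. For $T_0$, take $w$ at whichever quarter point of $[y_0,y_1]$ is farther from $0$, and use (3.2).

By (2.1), the first and second partial derivatives of every $y_\nu$ are bounded. If $z$ is at distance at least $\frac13$ from all knots, those of $\log\omega(z)$ are therefore
$$O\Big(\sum_\nu|z-y_\nu|^{-1}\Big)=O(\log N).$$
The same holds for $V_\nu$, which settles $\tau_j$. Cauchy's formula on $|z-y_0|=\frac32$, with (3.2), bounds the $q$th partial derivatives of $\omega(0)$ and $\omega'(0)$ by $C|\omega'(y_0)|\log^qN$. Now differentiate (3.6) with the contour held fixed. ∎

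**The bias term.** We use two standard inequalities [4].

- Jackson's inequality provides polynomials $Q_M$ of degree at most $M$, for $M\ge r$, with $\|\varphi-Q_M\|_p\le CM^{-r}\|\varphi^{(r)}\|_p$ on $[-1,1]$.
- Bernstein's inequality gives $\|Q'\|_{\mathscr L_p[-1/2,1/2]}\le CM\|Q\|_{\mathscr L_p[-1,1]}$ for $Q$ of degree at most $M$.

Applying the second to each $Q_{2^{i+1}M}-Q_{2^iM}$ and summing, we get $\|\varphi'-Q_M'\|_{\mathscr L_p[-1/2,1/2]}\le CM^{1-r}\|\varphi^{(r)}\|_p$.

Take $\varphi(s)=g(4Ns)$ and $M=2N-2$. We obtain a polynomial $Q$ of degree at most $2N-2$ such that, on $[-2N,2N]$,
$$\|g-Q\|_\infty\le\|g-Q\|_p+\|g'-Q'\|_p\le Ch^{r-1/p}\|f^{(r)}\|_{\mathscr L_p[x-4Nh,\,x+4Nh]}=o(k^{-1/2}).$$
The last step uses (II) and $Nh\to0$. Replacing $g$ by $g-Q$ does not change $\beta$. Since $p\le2$, Hölder's inequality gives
$$|\beta(y)|\le o(k^{-1/2})\Big(1+\big(\textstyle\sum_jT_j(y)^2\big)^{1/2}\Big),\qquad|y|\le2N.\tag{3.7}$$

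**The variance term.** The $T_j$ depend on the $\xi_j$. We handle this with the gamma form of Stein's identity,
$$kE[(d_j-1)A]=E[d_j\,\partial_jA],\qquad\partial_j=\partial/\partial d_j,\quad j\ne0.$$
For compactly supported $A$ of class $C^2$, applying it twice yields
$$E[\xi_i\xi_jA]=\delta_{ij}E[d_jA]+k^{-1}E[d_i\partial_i(d_j\partial_jA)],\qquad i,j\ne0.\tag{3.8}$$

Fix $j_0\ge0$, let $\sum'$ denote summation over $|j|>j_0$, and put
$$D^2={\sum}'\tau_j^2+k^{-1}\log^4N\,\Big({\sum}'\tau_j\Big)^2,\qquad\chi=\prod_j\chi_0\big((d_j-1)\log^2N\big).$$
Here $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[-\frac12,\frac12]$, and has support in $(-1,1)$.

Take $A=\chi T_iT_j/D^2$ in (3.8). By Lemma 3.1,
$$|A|\le C\tau_i\tau_j/D^2,\qquad|d_i\partial_i(d_j\partial_jA)|\le C\tau_i\tau_j\log^4N/D^2.$$
Summing over $i$ and $j$, we find
$$E\Big[\chi\,D^{-2}\Big({\sum}'T_j\xi_j\Big)^2\Big]\le C,$$
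with $C$ independent of $j_0$. Also $P(\chi=1)\to1$, by (2.2).

To bound $D$, split its first sum at $|j|=N^{1/2}\log^{-2}N$. Use Theorem 2.1(d) below this point and $\tau_j\le e^H/(1+|j|)$ above it. For the second sum use the latter bound and (3.1). With probability tending to one,
$$D\le C\big((j_0+1)^{-1/2}+\Xi\big),\qquad\Xi=e^HN^{-1/4}\log^4N.$$
Combining this with (3.4) and (3.7),
$$Z_n=\sum_{|j|\le j_0}T_j\xi_j+O_P\big((j_0+1)^{-1/2}+\Xi\big)+o_P(1),\tag{3.9}$$
where the $O_P$ bound does not depend on $j_0$.

**The limiting coefficients.** Let
$$T_j^*=\frac1{2\pi}\int_{-\pi}^\pi\frac{t/2}{\sin(t/2)}\,e^{i(\theta-j-1/2)t}\,dt .$$
Then $|T_j^*|\le C/(1+|j|)$, and $T^*_{j-1}-T^*_j$ is the derivative of $\sin\pi z/(\pi z)$ at $z=\theta-j$. For fixed $j$, (3.2) shows that $T_{j-1}-T_j=l_j'(0)$ differs from this by $o(1)$. By (3.2) and (3.5), also $\limsup_n|T_j|\le C/(1+|j|)$. Summing the differences up to a large fixed index, we conclude that $T_j-T_j^*\to0$ for each $j$.

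Parseval's formula gives, for every $\theta$,
$$\sum_jT_j^{*2}=\frac2\pi\int_0^{\pi/2}\frac{t^2}{\sin^2t}\,dt=\log4 .$$

Since $k\to\infty$, the $\xi_j$ with $|j|\le j_0$ tend to independent standard normal variables, independent of $\theta$. On the event $H\le\alpha\log N$, where $\alpha<\frac14$, we have $\Xi\to0$. In (3.9) let $n\to\infty$, using Theorem 2.1(b), and then let $j_0\to\infty$. With $\Phi$ the standard normal distribution function, this proves:

**THEOREM 3.1.** *Suppose (I) and (II) hold, $L=\log N$, and $(a_n,b_n)$ has a finite limit $(a,b)$. Then*
$$Z_n=O_P(1+e^HN^{-1/4}\log^4N).$$
*If $0<\alpha<\frac14$ and $P(\mathcal M(a,b)=\alpha)=0$, then*
$$P(Z_n\le z,\ H\le\alpha\log N)\to\Phi\big(z/\sqrt{\log4}\big)\,P(\mathcal M(a,b)\le\alpha).$$
*In particular, $Z_n\Rightarrow N(0,\log4)$ if $b=0$ and $|a|<1$.*

## 4. Convergence properties at the threshold

We now show that no further cancellation occurs, so that $e^HN^{-1/4}$ is also a lower bound up to a factor $N^{o(1)}$. The idea is to move about $N^{1/2}$ knots near $\nu^*$ simultaneously. If only knots of odd index are moved, their effects on $Z_n$ all have the same sign.

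Let $W$ be a set of odd indices with $2\le|\nu|\le N/2$, and let $\delta=(k|W|)^{-1/2}$. Let $Z(t)$ be the value of $Z_n$ when $u_\nu$ is replaced by $u_\nu+t$ for all $\nu\in W$. Put $\rho_W=\min_{|t|\le\delta}|Z'(t)|$ if all these configurations are regular, and $\rho_W=0$ otherwise.

**LEMMA 4.1.** *For $k\ge3$ and $\eta>0$, $P(|Z_n|<\eta\delta\rho_W)\le7\eta$.*

PROOF. The motion is a translation in the space of spacings. It raises $d_{\nu-1}$ and lowers $d_\nu$ for each $\nu\in W$.

Consider two configurations in the event which lie on the same line of motion, at parameter distance $t\le\delta$. Let $\rho$ be the larger of their values of $\rho_W$. Their values of $Z_n$ differ by at least $t\rho$ and at most $2\eta\delta\rho$. So the event meets each parameter interval $I$ of length $\delta$ in a set of measure at most $2\eta\delta$.

Let $\varphi$ be the joint density of the $d_j$, $j\ne0$, and let $\dot\varphi$ be its derivative along the line. Then $\sup_I\varphi\le\delta^{-1}\int_I\varphi+\int_I|\dot\varphi|$. Sum over a partition of the line into such intervals, and integrate over lines. The probability is then at most $2\eta(1+\delta E|\dot\varphi/\varphi|)$. Finally,
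$$\dot\varphi/\varphi=(k-1)\sum_{\nu\in W}(d_{\nu-1}^{-1}-d_\nu^{-1})$$
has mean zero and variance $2|W|k^2/(k-2)\le6\delta^{-2}$. ∎

Condition (III) is used only to ensure that
$$\lim_{\varepsilon\to0}\ \limsup_n P(|\cos\pi\theta|<\varepsilon)=0.\tag{4.1}$$
Indeed, $\theta$ is the fractional part of $J/k$, plus $o_P(1)$. Along subsequences with $k=O(n^{1/2})$, unimodality of the binomial law shows that each residue class of $J$ modulo $k$ has probability at most $k^{-1}+2\max_iP(J=i)\le C/k$. Along subsequences with $k/n^{1/2}\to\infty$, we have $J/k=nF(x)/k+o_P(1)$. In both cases (4.1) follows.

Fix $0<\varepsilon<\frac18$ and a large $K$. Divide the integers into consecutive blocks of length $\lfloor N^{1/2}\rfloor$, and keep the blocks contained in $N^{1/2}\le|\nu|\le2K\sigma$. There are $O(\log^{1/2}N)$ of them. Apply Lemma 4.1, with $\eta=1/\log N$, to the set $W$ of odd indices in each. With probability tending to one,
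$$|Z_n|\ge\delta\rho_W/\log N\quad\text{for all these }W.\tag{4.2}$$

By Theorem 2.1, (2.2) and (4.1), we may also assume the following, outside an event whose limiting probability tends to zero as $K\to\infty$:

- (2.2) holds, $|\nu^*|\le K\sigma$, and $|\cos\pi\theta|\ge1/K$;
- $V$ oscillates by at most $\varepsilon\log N$ on every interval of length $3N^{1/2}$ in $[-2K\sigma,2K\sigma]$.

The second assertion uses $N^{1/2}=o(\sigma)$.

Suppose $H>\varepsilon\log N$. Since $V_0=0$, we have $|\nu^*|>3N^{1/2}$, so the block containing $\nu^*$ was kept. Let $W$ be its set of odd indices.

During the motion, $\theta$ is unchanged, $|d_j-1|\le Ck^{-1/2}\log N$, and every $V_\nu$ changes by $O(\delta\log N)=o(1)$. In particular the configurations stay regular, and $H-V_\nu\le\varepsilon\log N+o(1)$ on $W$. By (3.1), (3.4), (3.5) and (3.7),
$$\Pi'(y_\nu)=g(y_\nu)+O(N^\varepsilon k^{-1/2}\log^2N)=1+o(1),\qquad\nu\in W.$$

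Differentiating the conditions $\Pi(y_\mu)=\mu$ shows that $\partial\Pi/\partial y_\nu=-\Pi'(y_\nu)\,l_\nu$. Therefore
$$Z'(t)=-k^{1/2}\sum_{\nu\in W}\psi'(u_\nu)\,\Pi'(y_\nu)\,l_\nu'(0),$$
with all quantities evaluated at the moved configuration. By (3.3), for $\nu\in W$,
$$l_\nu'(0)=-\frac{\omega'(0)+\omega(0)/y_\nu}{y_\nu\,\omega'(y_\nu)}=\frac{e^{V_\nu}}{y_\nu}\,(\cos\pi\theta+o(1)).$$
These numbers have a common sign. Hence $\rho_W\ge c\,k^{1/2}|W|e^HN^{-\varepsilon}/\sigma$, where $c$ depends on $K$. For large $n$, (4.2) now gives
$$|Z_n|\ge e^HN^{-1/4-2\varepsilon}.$$

Since $\varepsilon$ and $K$ were arbitrary, this and Theorem 3.1 establish the main result.

**THEOREM 4.1.** *Suppose (I)–(III) hold, $L=\log N$, and $(a_n,b_n)$ has a finite limit $(a,b)$. Then*
$$\frac{\log(1+|Z_n|)}{\log N}=\Big(\frac H{\log N}-\frac14\Big)^++o_P(1)\ \Rightarrow\ \big(\mathcal M(a,b)-\tfrac14\big)^+ .$$
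*If $(|a|,b)\ne(1,0)$, then for every bounded interval $I$,*
$$P(Z_n\in I)\to P\big(\mathcal M(a,b)<\tfrac14\big)\,P\big(N(0,\log4)\in I\big).$$

## 5. Divergence above the threshold

We drop (II) and (III), and allow any $k\ge1$, so the knots need not be regular. Suppose that $L=o(N)$, that $L/\log(kN)\to\infty$, and that $(a_n,b_n)$ has a finite limit.

**The Lagrange coefficients.** We first show that, uniformly in $\nu$,
$$\log|l_\nu(0)|=V_\nu+O_P(\log kN).\tag{5.1}$$
We have $|l_\nu(0)|=|l_0(0)|\,|y_0/y_\nu|\,e^{V_\nu}$, and $\min(|u_0|,u_1)\ge(kN)^{-1}$ with probability tending to one. It remains to bound $l_0(0)=\prod_{\mu\ne0}y_\mu/(y_\mu-y_0)$.

The factor $\mu=1$ has logarithm $O_P(\log kN)$. The logarithms of the other factors have absolute sum at most
$$Cd_0\Big(\sum_{\mu\ge2}\frac1{u_\mu-u_1}+\sum_{\mu\le-1}\frac1{u_0-u_\mu}\Big).$$
This is $O_P(\log N)$, uniformly in $k$, by the strong law for sums of standard exponentials. So (5.1) holds.

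Next, $l_\nu'(0)=-l_\nu(0)\Sigma_\nu$, where $\Sigma_\nu=\sum_{\mu\ne\nu}1/y_\mu=O_P(kN^2)$. Hence
$$\log|\Pi'(0)|\le H+O_P(\log kN).\tag{5.2}$$

Given $J$ and the other knots, $u_1/u_2$ is Beta$(k+1-J',k)$, with density at most $2k$. For $\nu\ne1$, the sum $\Sigma_\nu$ is a monotone function of $u_1/u_2$, with slope at least $c/N$ in modulus. Thus $|\Sigma_\nu|\le k^{-1}N^{-3}$ has conditional probability $O(N^{-2})$. A union bound gives
$$\log|l_\nu'(0)|=V_\nu+O_P(\log kN)\quad\text{uniformly in }\nu\ne1.\tag{5.3}$$

**Moving one knot.** Fix $\nu\notin\{0,1\}$ with $|\nu|\le N/2$. Regard $\Pi'(0)$ as a function $R(v)$ of $v=y_\nu$, which ranges over an interval of length $\Delta=y_{\nu+1}-y_{\nu-1}$.

Let $\omega_\nu(y)=\prod_{\mu\ne\nu}(y-y_\mu)$, and let $Q$ be the interpolating polynomial at the other knots. Then $\Pi=Q+\omega_\nu\cdot(\nu-Q(v))/\omega_\nu(v)$. By partial fractions,
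$$R(v)=Q'(0)+\sum_{\mu\ne\nu}\frac{\alpha_\mu}{v-y_\mu},$$
where
$$\alpha_\mu=\frac{(\nu-\mu)\,\omega_\nu'(0)}{\omega_\nu'(y_\mu)}=-(\mu-\nu)(y_\mu-y_\nu)\,l_\nu'(0)\,\frac{\omega'(y_\nu)}{\omega'(y_\mu)}.\tag{5.4}$$
The first form shows that $\alpha_\mu$ does not depend on $y_\nu$. The second shows that $\alpha_{\nu-1}$ and $\alpha_{\nu+1}$ have the same sign.

Let $q$ be an odd integer, to be chosen. Call $\nu$ *dominant* if
$$\sum_{\mu\ge\nu+2}|\alpha_\mu|\Big(\frac\Delta{y_\mu-y_{\nu-1}}\Big)^{q+1}\le\frac{|\alpha_{\nu+1}|}2,\qquad\sum_{\mu\le\nu-2}|\alpha_\mu|\Big(\frac\Delta{y_{\nu+1}-y_\mu}\Big)^{q+1}\le\frac{|\alpha_{\nu-1}|}2 .$$
This property does not depend on $y_\nu$. It implies that the two nearest poles control the sum $-R^{(q)}(v)/q!=\sum\alpha_\mu(v-y_\mu)^{-q-1}$. Throughout the interval we then have
$$|R^{(q)}(v)|\ge q!\,A,\qquad A=\tfrac12|\alpha_{\nu+1}|\Delta^{-q-1}.$$

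We use the standard sublevel set argument (see [2]). If the set $\{|R|<A(\eta\Delta)^q\}$ has measure greater than $\lambda$, it contains points $v_0<\dots<v_q$ with $v_j-v_i\ge(j-i)\lambda/q$. The divided difference of $R$ at these points has modulus at least $A$ and at most $A(\eta\Delta)^q(2q/\lambda)^q/q!$. So the measure is at most $2e\eta\Delta$.

Given the other knots, the relative position of $u_\nu$ between its neighbors is Beta$(k,k)$. Hence $y_\nu$ has conditional density at most $Ck/\Delta$. Take $\eta=(kN^2)^{-1}$ and sum over $\nu$. With probability tending to one,
$$|\Pi'(0)|\ge\frac{|\alpha_{\nu+1}|}{2\Delta}\,(kN^2)^{-q}\quad\text{for every dominant }\nu.\tag{5.5}$$

**Finding a dominant index.** We may assume (2.2), the bound in Theorem 2.1(c), and $|\nu^*|\le N/4$.

*Case $k\ge\log^8N$.* All spacings are $1+o(1)$. Choose $\nu\notin\{0,1\}$ within distance 2 of $\nu^*$. Then $H-V_{\nu\pm1}\le C$, so $|\alpha_\mu|\le C(\mu-\nu)^2|\alpha_{\nu\pm1}|$ by (5.4). Each sum in the definition of dominance is at most
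$$C|\alpha_{\nu\pm1}|\sum_{i\ge2}i^2\Big(\frac{2.1}{i+1}\Big)^{q+1}.$$
A large constant $q$ therefore makes $\nu$ dominant.

*Case $k<\log^8N$.* Since $b_n$ is bounded, $L\ge N^{1/4}$ eventually. Also $P(\frac12\le d_j\le2)\ge c$, uniformly in $k$. With probability tending to one, every run of $\lceil\log^2N\rceil$ indices therefore contains some $\nu\notin\{0,1\}$ with $d_{\nu-2},\dots,d_{\nu+1}\in[\frac12,2]$.

Choose such a $\nu$ in a run containing $\nu^*$. Then $H-V_{\nu\pm1}\le C\log^6N$, and so $\sum_\mu|\alpha_\mu|\le|\alpha_{\nu\pm1}|\exp(C\log^6N)$. The ratios in the definition of dominance are at most $0.9$. An odd $q\sim\log^7N$ therefore makes $\nu$ dominant.

In both cases $H-V_{\nu+1}=o(L)$, $q\log(kN^2)=o(L)$, and $y_{\nu+1}-y_\nu\ge c\Delta$. Hence (5.3)–(5.5) give $\log|\Pi'(0)|\ge H-o_P(L)$. Combining this with (5.1), (5.2) and Theorem 2.1(b), we obtain:

**THEOREM 5.1.** *Suppose (I) holds, $L=o(N)$, $L/\log(kN)\to\infty$, and $(a_n,b_n)$ has a finite limit $(a,b)$. Then*
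$$L^{-1}\log|\hat f_n(x)|\qquad\text{and}\qquad L^{-1}\log\sum_\nu|l_\nu(0)|$$
*differ by $o_P(1)$, and both converge in law to $\mathcal M(a,b)$. In particular, if $k$ is fixed and $N=o(n^{3/4})$, then*
$$N^{-1/3}\log|\hat f_n(x)|\Rightarrow(\pi^4/k^2)^{1/3}\mathcal M_0 .$$

The sum $\sum_\nu|l_\nu(0)|$ is the Lebesgue function of the knots at $x$. For $k=1$, the theorem thus also gives the condition number of centered Lagrange interpolation at the points of a random sample.

## 6. The largest admissible degree

Let $L_*=\gamma^2N^3+(N/k^2)^{1/3}$. Then $L_*=o(N)$, and
$$a_n^2+(b_n/\pi)^{4/3}=L_*/L.$$
Apply Theorem 5.1 along subsequences, with $L=L_*$. Since $\mathcal M(a,b)>0$ whenever $(a,b)\ne(0,0)$, we obtain
$$L_*/\log(kN)\to\infty\quad\text{implies}\quad|\hat f_n(x)|\to\infty\text{ in probability}.\tag{6.1}$$
In the rest of this section, $L=\log N$.

**Small $k$.** Let $k\to\infty$ and $k=O(n^\kappa)$ with $\kappa<\frac14$. Then (III) holds. Suppose $N/(k^2\log^3k)\to\lambda$.

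If $\lambda<\infty$, then $a_n^2=O(k^8n^{-2}\log^9k)\to0$ and $b_n^4\to\pi^4\lambda/8$. If $\lambda=0$, Theorem 3.1 applies, and if $\lambda=\infty$, (6.1) applies. For $0<\lambda<\infty$ we have $\log N\sim2\log k$, and Theorem 4.1 becomes
$$\frac{\log(1+|Z_n|)}{\log k}\Rightarrow\Big((\pi^4\lambda)^{1/3}\mathcal M_0-\frac12\Big)^+ .$$
An error of fixed size corresponds to the value $\frac12$ on the left. This yields:

**THEOREM 6.1.** *Suppose (I) and (II) hold, $k\to\infty$, $k=O(n^\kappa)$ with $\kappa<\frac14$, and $N/(k^2\log^3k)\to\lambda\in[0,\infty]$. Then for every $\varepsilon>0$,*
$$P(|\hat f_n(x)-f(x)|>\varepsilon)\to P\big(\mathcal M_0>(\pi^4\lambda)^{-1/3}\big).$$
*If $\lambda=0$, then $Z_n\Rightarrow N(0,\log4)$.*

**Large $k$.** Let $f'(x)\ne0$ and $k\asymp n^\kappa$ with $\frac14\le\kappa\le\phi(r,p)$. This includes Wahba's choice of $k$. Put
$$N_*=\Big(\frac{2}{3\gamma^2}\log\frac1{|\gamma|}\Big)^{1/3},$$
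and suppose $N/N_*\to\lambda$.

If $\lambda<\infty$, then $a_n^2\to\lambda^3$ and $b_n\to0$. If $\lambda=\infty$, (6.1) applies. For $0<\lambda<\infty$ we have $\log N\sim\frac23(1-\kappa)\log n$, so under (III),
$$\frac{\log(1+|Z_n|)}{\log n}\to\frac{1-\kappa}6\,(\lambda^3-1)^+$$
in probability. Comparing this limit with $\kappa/2$, and using Theorem 3.1 when $\lambda<1$, we obtain:

**THEOREM 6.2.** *Suppose (I)–(III) hold, $f'(x)\ne0$, $k\asymp n^\kappa$ with $\kappa\ge\frac14$, and $N/N_*\to\lambda\in[0,\infty]$.*

(a) *If $\lambda<1$, then $Z_n\Rightarrow N(0,\log4)$. If $\lambda>1$, then $|Z_n|\to\infty$ in probability.*

(b) *If $\lambda^3<(1+2\kappa)/(1-\kappa)$, then $\hat f_n(x)\to f(x)$ in probability. If $\lambda^3>(1+2\kappa)/(1-\kappa)$, then $|\hat f_n(x)|\to\infty$ in probability.*

**The best $k$.** Increasing $k$ reduces $b_n$ but increases $|a_n|$. When $f'(x)\ne0$, the product
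$$a_n^2b_n^4\asymp\frac{N^4}{n^2\log^4N}\tag{6.2}$$
does not involve $k$.

Suppose $N=o(n^{1/2}\log n)$, and take $k=\lceil(n/(N\log N))^{1/2}\rceil$. Then $Nk/n\to0$ and $k=O(n^{1/2})=O(n^{\phi(2,1)})$. Moreover,
$$a_n^2\asymp b_n^4\asymp N^2/(n\log^2N)\to0,$$
so Theorem 3.1 applies.

Conversely, suppose $N\ge cn^{1/2}\log n$ along a subsequence. Then $Nk/n\to0$ forces $k=o(n^{1/2})$. So $k\le N$, and the restrictions on $k$ in (II) and (III) hold. If $L_*/\log N$ is unbounded, (6.1) rules out consistency. Otherwise $(a_n,b_n)$ converges along a further subsequence, and $b>0$ by (6.2). Since $P(\mathcal M(a,b)>1)>0$, Theorem 4.1 shows that $|Z_n|\ge N^{2/3}\ge N^{1/6}k^{1/2}$ with probability bounded away from zero. We have proved:

**THEOREM 6.3.** *Suppose $f\in W_1^{(2)}$ near $x$, $f(x)>0$, $f'(x)\ne0$, and $N\to\infty$. There is a sequence $k$ with $Nk/n\to0$ for which $\hat f_n(x)\to f(x)$ in probability if and only if*
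$$N=o(n^{1/2}\log n).$$
*In that case $k$ can be chosen so that $Z_n\Rightarrow N(0,\log4)$.*

## 7. Concluding remark

The results concern convergence in law at a fixed density. They are not bounds on mean square error, and they are not uniform over a Sobolev ball. This is why a centered normal limit is possible at the rate-optimal $k$, despite the reservation in Section 7 of [14]. By (3.7), the bias at a fixed $f$ is of smaller order than its bound over the ball.

Condition (III) excludes points midway between two knots, where the factor $\cos\pi\theta$ in (3.3) vanishes. Theorems 3.1 and 5.1 remain valid there, but we have not determined the exact threshold. Nor have we treated sets of knots shifted off center according to the data.

## APPENDIX

PROOF OF THEOREM 2.1. Write $\log|\omega'(y_\nu)|=A_\nu+G_\nu+D_\nu$, where
$$A_\nu=\sum_{\mu\ne\nu}\log|\mu-\nu|,\qquad G_\nu=\sum_{\mu\ne\nu}\log\psi[u_\mu,u_\nu],\qquad D_\nu=\sum_{\mu\ne\nu}\log(1+e_{\mu\nu}),$$
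and $\psi[\cdot,\cdot]$ is the first divided difference. The pathwise estimates below hold on the event (2.2).

**The parabola.** We have $A_{\nu+1}-A_\nu=\log\frac{N+\nu}{N-\nu}$. Therefore
$$A_\nu-A_0\ge\frac{\nu(\nu-1)}N\ \text{ for all }\nu,\qquad A_\nu-A_0=(1+o(1))\frac{\nu(\nu-1)}N\ \text{ for }\nu=o(N).\tag{A.1}$$

**The linear term.** By (2.1),
$$\partial_t\psi[u,t]=\int_0^1s\,\psi''(u+s(t-u))\,ds=-\tfrac12\gamma(1+o(1)).$$
So the function $t\mapsto\sum_\mu\log\psi[u_\mu,t]$ has derivative $-\gamma N(1+o(1))$. Its value at $u_\nu$ is $G_\nu+\log\psi'(u_\nu)=G_\nu+o(1)$. Hence, uniformly in $\nu$,
$$G_\nu-G_0=-\gamma N(1+o(1))(u_\nu-u_0)+o(1).\tag{A.2}$$
Since $\gamma N=a_nL/\sigma$ and $u_\nu-u_0=\nu+O(|\nu|^{1/2}\log N)$, this equals $-aL\nu/\sigma+o(L(1+|\nu|/\sigma))$.

**The Brownian term.** When $1+z\ge N^{-2}$, we have $|\log(1+z)-z|\le Cz^2\log N$. Thus
$$D_\nu=S_\nu+O(k^{-1}\log^4N),\qquad S_\nu=\sum_{\mu\ne\nu}e_{\mu\nu}=\sum_jc_{\nu j}(d_j-1),\tag{A.3}$$
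where
$$c_{\nu j}=\sum_{i=j+1-\nu}^{N-\nu}\frac1i\quad(j\ge\nu),\qquad c_{\nu j}=\sum_{i=\nu-j}^{N+\nu-1}\frac1i\quad(j<\nu).$$
The error in (A.3) is $o(L)$, because boundedness of $b_n$ gives $kL\ge cN^{1/3}$.

For $|\nu|\le N/2$, subtraction gives
$$c_{\nu+1,j}-c_{\nu j}=\frac1{j-\nu}+O(N^{-1})\quad(j\ne\nu),\qquad c_{\nu+1,\nu}-c_{\nu\nu}=O(|\nu|/N).\tag{A.4}$$
Part (c) follows from (A.2)–(A.4), (2.2) and the formula for $A_{\nu+1}-A_\nu$.

Let $(\mathcal Hv)_j=\sum_{\nu\ne j}v_\nu/(j-\nu)$ be the discrete Hilbert transform. Its Fourier multiplier has modulus $\pi-|t|$ for $0<|t|\le\pi$. For integer intervals $I,I'\subset[-N,N]$, Parseval's formula therefore gives
$$\|\mathcal H1_I\|_2^2\le\pi^2|I|,\qquad\langle\mathcal H1_I,\mathcal H1_{I'}\rangle=\pi^2|I\cap I'|+O(\log N).\tag{A.5}$$
The second relation uses $|\hat1_I(t)|\le C\min(N,1/|t|)$.

Let $I=[\nu_1,\nu_2)\subset[-\varepsilon N,\varepsilon N]$, with $\varepsilon\le\frac12$. Extend the coefficient vector of $S_{\nu_2}-S_{\nu_1}$ by zero for $|j|\ge N$. By (A.4), it differs from $\mathcal H1_I$ by a vector of norm
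$$O(|I|N^{-1/2}+\varepsilon|I|^{1/2})=O((\varepsilon|I|)^{1/2}).\tag{A.6}$$

Fix $j_0\ge0$, and let $S_\nu'$ be $S_\nu$ with the terms $|j|\le j_0$ deleted. All $c_{\nu j}$ are $O(\log N)$, and $(\sigma/k)^{1/2}=b_nL/\pi$. Hence
$$\max_\nu|S_\nu-S_\nu'|=O_P(k^{-1/2}\log N)=o_P(L).\tag{A.7}$$

The variables $k^{1/2}(d_j-1)$, $j\ne0$, are independent, with mean zero, variance one, and fourth moment at most 9. By (A.5) and (A.6),
$$E(S'_{\nu_2}-S'_{\nu_1})^4\le Ck^{-2}(\nu_2-\nu_1)^2,\qquad|\nu_1|,|\nu_2|\le N/2.\tag{A.8}$$

On $|\nu|\le K\sigma$ we may let $\varepsilon\to0$ in (A.6). So the covariances of the process $(k/\sigma)^{1/2}(S'_{\sigma s}-S'_0)$ converge to those of $\pi B(s)$. Its coefficients are $O(\sigma^{-1/2}\log N)=o(1)$, so Lyapunov's theorem gives convergence of the finite-dimensional laws. Tightness follows from (A.8) and Kolmogorov's criterion. Together with (A.1)–(A.3) and (A.7), this proves (a).

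**Location of the maximum.** The maximal inequality of [1], Theorem 12.2, converts (A.8) into
$$P\Big(\max_{|\nu|\le R}|S'_\nu-S_0'|\ge z\Big)\le\frac{CR^2}{k^2z^4},\qquad R\le N/2.\tag{A.9}$$
Apply it with $R=\min(2^{i+1}K\sigma,N/2)$ and $z=4^iK^2L/8$, and sum over $i\ge0$. Outside an event of probability $O(K^{-6})+o(1)$, we get
$$|S_\nu-S_0|\le\frac{\nu^2}{4N}\qquad\text{for }K\sigma\le|\nu|\le N/2.$$
The same bound holds for $|\nu|>N/2$, since (2.2) gives $\max_\nu|S_\nu|\le CN^{1/2}\log N$.

For $|\nu|\ge K\sigma$, the linear term is at most $C\nu^2/(KN)$ in modulus. If $K$ is large, (A.1) now gives $V_\nu<0=V_0$ for all such $\nu$. Thus $\nu^*=O_P(\sigma)$, and (a) implies $H/L\Rightarrow\mathcal M(a,b)$.

For each $K$, the maximum of $V_\nu/L$ over $|\nu|\le K\sigma$ is within $o_P(1)$ of a function of $S'$ alone. Since $S'$ is independent of $(\theta,(d_j)_{|j|\le j_0})$, the rest of (b) follows.

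For (d), let $L=\log N$ and $R=2N^{1/2}\log^{-2}N$. The bounds (3.1) use only the boundedness of $a_n$ and $b_n$. They show that $R^2/N$, $|\gamma|NR$, $R/k$ and $k^{-1/2}\log^4N$ all tend to zero. The assertion follows from (A.1)–(A.3), (A.7) and (A.9). ∎
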